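# The Price of Min-Aggregation in Alternative Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous search for alternative feature sets selects $a+1$ sets of $k$ features, any two of which share at most $t=\lfloor(1-\tau)k\rfloor$ features. It maximizes either the sum or the minimum of the sets' qualities. Bach asked whether some solution always optimizes both objectives. We show that in general they cannot even be approximated jointly within a constant factor. All our results concern non-negative univariate feature qualities.

For $1\le t\le k/a$, we construct instances where a positive minimum is attainable but costs a factor of at least $\sqrt{12(a+1)/125}-1$ in the sum. This is tight up to an additive constant: in the same range, the optimal minimum never costs more than a factor of $\sqrt{12(a+1)/125}+6$. For $2/a\le\tau<1$ and sufficiently large $k$, keeping a fixed fraction $\beta\in(0,1)$ of the optimal minimum costs a factor of $\Theta\big(\sqrt{\min\{a,1/(1-\tau)\}}\big)$ in the worst case. In contrast, the factor is below 2 if there are at least $k+a\lceil\tau k\rceil$ features, as Bach's approximation guarantees assume. Relaxing this assumption by any constant factor makes the loss unbounded.

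## 1 Introduction

**Motivation.** Alternative feature selection [1] offers users several dissimilar feature sets instead of a single one. To optimize these sets together, one has to aggregate their qualities. Sum-aggregation rewards a high average, while min-aggregation protects against a useless alternative. In Appendix A.1 of [1], Bach leaves open whether one solution always optimizes both. A positive answer would spare users the choice.

Two observations make such an answer plausible. For disjoint sets with univariate qualities, balancing only redistributes the best features and costs nothing. For overlapping sets, the heuristics of [1] approximate both objectives with one solution, provided that the dataset has enough features.

**Problem statement.** We ask how much summed quality one must give up to secure the optimal minimum quality, or a fraction of it. We call this factor the *price of min-aggregation*. A lower bound on the price applies to every search method, whatever its runtime.

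**Related work.** Bach [1] shows that an optimum of one objective need not optimize the other, but his examples also admit joint optima. Our price is an instance of the price of fairness [3, 4]. In fair division, that price typically stems from agents who value items differently [2]. Here, all sets have the same additive quality function, and the conflict stems from the overlap constraints (cf. Section 4).

**Contributions.** We make three contributions, all for non-negative univariate qualities.

First, we answer the open question negatively. Seven features suffice for a counterexample. More strongly, we construct instances with only three quality values where any positive minimum costs a factor of $\Omega(\sqrt a)$ in the sum.

Second, we prove matching upper bounds in two scenarios. For small overlap, i.e., $1\le t\le k/a$, we determine the worst-case price up to an additive constant. For $2/a\le\tau<1$ and large $k$, we determine it up to a constant factor, allowing an arbitrarily small relative loss in the minimum.

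Third, we show that the price is below 2 under the assumption $n\ge k+a\lceil\tau k\rceil$ that [1] makes on the number of features $n$. No constant bound survives if one weakens this assumption by a constant factor.

**Outline.** Section 2 fixes notation and states two classical tools. Section 3 contains our results. Section 4 discusses earlier work, and Section 5 lists conclusions and open questions. Appendix A completes the proofs for large feature sets.

## 2 Fundamentals

In this section, we describe the search problem (cf. Section 2.1) and the published results that our proofs use (cf. Section 2.2).

### 2.1 Notation

There are $n$ features with qualities $q_1\ge\dots\ge q_n\ge0$, where $q_1>0$. A feature set $F$ has quality $Q(F)=\sum_{j\in F}q_j$. The user chooses a set size $k$, a number of alternatives $a\ge1$, and a dissimilarity threshold $\tau$. Two sets of size $k$ have Dice dissimilarity at least $\tau$ exactly if they share at most $t=\lfloor(1-\tau)k\rfloor$ features. We write $m=a+1$ and call $0,\dots,a$ the *indices*.

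**Definition 1 (Draft and solution).** A *draft* is a tuple $\mathbb F=(F_0,\dots,F_a)$ of feature sets with $|F_l|\le k$ and $|F_l\cap F_{l'}|\le t$ for $l\ne l'$. A *solution* is a draft whose sets all have size $k$. A draft $\mathbb F'$ *dominates* $\mathbb F$ if $Q(F'_l)\ge Q(F_l)$ for all $l$.

The two objectives are
$$Q_{\rm sum}(\mathbb F)=\sum_l Q(F_l)\qquad\text{and}\qquad Q_{\min}(\mathbb F)=\min_l Q(F_l).$$
For a feasible instance, $Q^*_{\rm sum}$ and $Q^*_{\min}$ denote their maxima over all solutions.

The *block* of feature $j$ is $B_j=\{l: j\in F_l\}$, and its *degree* is $d_j=|B_j|$. Thus, $Q_{\rm sum}(\mathbb F)=\sum_j d_jq_j$. Blocks describe a solution exactly if each index lies in $k$ of them and each pair of indices lies in at most $t$.

### 2.2 Classical Tools

We need the following results only in Appendix A.

**Integral designs [8, 13].** Let $2\le p\le m-2$, and assign an integer weight to each pair of indices. Suppose that the total weight is divisible by $\binom p2$ and that the summed weight at each index is divisible by $p-1$. Then the weighting is an integer combination of $p$-element blocks, where a block contributes 1 to each pair it contains. The coefficients may be negative.

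**Gordan's lemma [12, Section 16.4].** For a homogeneous system of linear equations with integer coefficients, there are finitely many non-negative integer solutions that generate all non-negative integer solutions under addition.

## 3 The Price of Min-Aggregation

In this section, we first define the price (cf. Section 3.1). Second, we express the overlap constraints as a budget on feature degrees (cf. Section 3.2). Third, we derive lower and upper bounds from this budget (cf. Sections 3.3 and 3.4). Fourth, we treat datasets with many features (cf. Section 3.5). Section 3.6 summarizes the bounds.

### 3.1 Problem Definition

**Definition 2 (Price of min-aggregation).** For a feasible instance and $\beta\in(0,1]$, let
$$P_\beta=\frac{Q^*_{\rm sum}}{\max\{Q_{\rm sum}(\mathbb F):\ \mathbb F\text{ is a solution with }Q_{\min}(\mathbb F)\ge\beta\, Q^*_{\min}\}}.$$

A joint optimum exists exactly if $P_1=1$. This already fails for two alternatives.

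**Example 1 (No joint optimum).** Let $q=(7,4,4,2,2,2,0)$, $k=3$, $a=2$, and $\tau=2/3$, so $t=1$. If some feature lies in all three sets, every other feature is used once, and the sum is at most 35. Otherwise, each feature is used at most twice, and the sum is at most $2(7+4+4)+2+2+2=36$.

The solution $\{1,2,4\},\{1,3,5\},\{2,3,6\}$ attains 36. In every solution that does so, features 1, 2, and 3 are shared by three different pairs of sets, so one set has quality 10. However, $\{1,2,7\},\{1,3,6\},\{1,4,5\}$ has minimum quality 11.

We analyze the worst-case price in two scenarios, using an auxiliary integer $r$ to treat them together.

**Definition 3 (Scenarios).**

- *Scenario A (small overlap):* $1\le t\le k/a$. We set $r=1$.
- *Scenario B (large sets):* $a$ and $\tau$ are fixed with $2/a\le\tau<1$, and $k$ is sufficiently large. We set $r=\lceil(1-\tau)a\rceil$, so $1\le r\le m-3$.

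In Scenario B, the required size of $k$ may depend on $a$, $\tau$, and other constants named in a statement. It never depends on $n$ or $q$. Both scenarios satisfy $t\ge1$ and $at\le rk$.

### 3.2 Constraints – The Overlap Budget

Define
$$\phi(d)=\frac{(d-r)(d-r-1)}2=\binom d2-rd+\binom{r+1}2,\qquad \sigma=t\binom m2-rmk+n\binom{r+1}2 .$$
The function $\phi$ is non-negative on the integers. Let $c(d)=\phi(d)$ for $d\ge r$ and $c(d)=0$ otherwise. Writing $x^+=\max\{x,0\}$, we have
$$c(d+1)-c(d)=(d-r)^+. \tag{1}$$
Hence, $c$ is non-decreasing and convex, and it vanishes for $d\le r+1$. We call $\sum_j c(d_j)$ the *cost* of a draft and $\sigma$ the *budget*.

The next identity is the double count behind the Johnson bound [9].

**Proposition 1 (Overlap budget).** *Every solution satisfies*
$$\sum_{j=1}^n\phi(d_j)+\sum_{l<l'}\big(t-|F_l\cap F_{l'}|\big)=\sigma .$$
*In particular, its cost is at most $\sigma$.*

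*Proof.* Insert $\sum_j d_j=mk$ and $\sum_j\binom{d_j}2=\sum_{l<l'}|F_l\cap F_{l'}|$. ∎

Our bounds rest on a converse, which loses none of the budget.

**Proposition 2 (Completion of drafts).** *In Scenario A, every draft of cost at most $\sigma$ is dominated by a solution. In Scenario B, the same holds for drafts that use at most $C$ features, for any constant $C$.*

*Proof.* We treat Scenario A here (cf. Appendix A.1 for Scenario B). Fill all sets to size $k$ with dummy features of quality 0, using each dummy once.

Suppose that two sets share fewer than $t$ features. Each of them shares fewer than $at\le k$ features with all other sets together, so each contains a feature of degree 1. Replace the worse of these two features by the better one. The overlap of the two sets grows by one, and no other overlap changes. No quality decreases. The cost stays the same since $c(0)=c(1)=c(2)=0$.

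Repeat this step until all overlaps equal $t$. Let $n'$ be the number of real and dummy features now in use. Applied to these $n'$ features, Proposition 1 shows that the cost equals $t\binom m2-mk+n'$. Since the cost is at most $\sigma$, we get $n'\le n$. Thus, we can replace the remaining dummies by distinct unused real features. ∎

### 3.3 Lower Bound

**Idea.** Let only about $m/5$ features have positive quality. A positive minimum requires them to appear in about five sets each, which costs $\Theta(m)$ for $r=1$. We choose $n$ so that this exhausts the budget. Since the cost is quadratic, the same budget could instead place the best feature in $\Theta(\sqrt m)$ sets.

**Proposition 3 (Lower bound on the price).** *In both scenarios, there are $n$, $W\geq 1$, and qualities in $\{0,1,W\}$ such that the instance is feasible, $Q^*_{\min}>0$, and every solution $\mathbb F$ with $Q_{\min}(\mathbb F)>0$ satisfies*
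$$\frac{Q^*_{\rm sum}}{Q_{\rm sum}(\mathbb F)}\ge\rho-1,\qquad\text{where}\quad \rho=\sqrt{\frac{(2r+2)(2r+1)\,m}{(3r+2)(4r+1)^2}} .$$
*In particular, $P_\beta\ge\rho-1$ for all $\beta\in(0,1]$. We have $\rho=\sqrt{12m/125}$ for $r=1$ and $\rho\ge\sqrt{m/(12r)}$ for all $r$.*

*Proof.* The last sentence follows by expanding the products. Let $\Delta=3r+2$. Then $c(\Delta)=(r+1)(2r+1)$ and $(4r+1)\rho=\sqrt{2m\,c(\Delta)/\Delta}$. If $m<\Delta$, then $\rho<1$, and $mk$ features of quality 1 satisfy the claim. Thus, assume $m\ge\Delta$.

*Instance.* Let $N=\lceil m/\Delta\rceil$ and $e=\lceil m/N\rceil-1$. Since $r+1\le\Delta/2\le m/N\le\Delta$, we have $r\le e\le\Delta-1$. Partition the indices into $N$ parts of size $e$ or $e+1$. As blocks, these parts have cost
$$\sigma_0=N\phi(e)+(e-r)(m-Ne).$$
Choose the integer $n$ for which
$$\sigma_0\le\sigma<\sigma_0+\binom{r+1}2. \tag{2}$$
From $\sigma\ge0$ and $at\le rk$, we obtain $n\ge mk/(r+1)\ge N$. Set $q_1=W$, $q_2=\dots=q_N=1$, and all other qualities to 0.

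Giving the set $\{j\}$ to each index of the $j$-th part yields a draft of cost $\sigma_0$. By Proposition 2, the instance is feasible and $Q^*_{\min}\ge1$.

*Solutions with a positive minimum.* Such a solution has $\sum_{j\le N}d_j\ge m$. We use the identity
$$\phi(d)=\phi(e)+(e-r)(d-e)+\tfrac12(d-e)(d-e-1),$$
whose last term is non-negative for integers $d$. Summing over $j\le N$ and applying Proposition 1 gives
$$\sigma\ge\sum_{j\le N}\phi(d_j)\ge\sigma_0+\tfrac12(d_1-e)(d_1-e-1).$$
Equation 2 now forces $d_1\le e+r\le4r+1$. Hence,
$$Q_{\rm sum}(\mathbb F)\le(4r+1)W+Nm. \tag{3}$$

*A solution with a large sum.* Let $D\le m$ be the largest integer with $c(D)\le\sigma_0$. Give $\{1\}$ to $D$ indices and leave the other sets empty. Proposition 2 yields $Q^*_{\rm sum}\ge DW$.

We have $D^2\ge2\sigma_0$. For $D=m$, this holds because $2\sigma_0$ is at most the sum of the squared part sizes. For $D<m$, it follows from $2\sigma_0<2c(D+1)\le D^2$.

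The part sizes arise from $N$ parts of size $\Delta$ by removing $v=N\Delta-m<\Delta$ elements. By Equation 1, each removal lowers the cost by at most $2r+1\le3c(\Delta)/\Delta$. Therefore,
$$\sigma_0\ge(m+v-3v)\frac{c(\Delta)}\Delta\ge\frac{m\,c(\Delta)}\Delta-2c(\Delta).$$
Since $4c(\Delta)<(4r+1)^2$, we conclude
$$D\ge\sqrt{2m\,c(\Delta)/\Delta}-2\sqrt{c(\Delta)}>(4r+1)(\rho-1).$$
Together with Equation 3, this proves the claim for sufficiently large $W$. ∎

**Example 2 (A factor of ten).** Let $a=999$, $k=1000$, $\tau=0.999$, and $n=501{,}700$. Then $t=1$ and $\sigma=1200$. Let one feature have quality $W$, 199 features have quality 1, and all others have quality 0.

A positive minimum forces each of the 200 positive features into exactly five sets, since $200\cdot c(5)=1200$. Without this requirement, the best feature fits into 50 sets, since $c(50)=1176$. The price tends to 10 as $W$ grows.

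### 3.4 Upper Bound

We now show that the construction is close to the worst case. Write $\theta=Q^*_{\min}$. If $\theta=0$, the price is 1, so assume $\theta>0$. We call feature $j$ *heavy* if $q_j>\theta$ and *light* otherwise. The heavy features are $1,\dots,h$.

First, a large price can only come from heavy features.

**Proposition 4 (Capped qualities).** *In both scenarios, every solution satisfies $\sum_j d_j\min\{q_j,\theta\}\le4m\theta$.*

*Proof.* We treat Scenario A here (cf. Appendix A.2 for Scenario B). Cap all qualities at $\theta$. Greedily cut each set into disjoint pieces of capped quality in $(\theta,2\theta]$ and a remainder of capped quality at most $\theta$.

Any $m$ pieces would form a draft whose degrees are at most those of the solution. By Propositions 1 and 2, this would give $Q^*_{\min}>\theta$. Hence, there are fewer than $m$ pieces, and the capped sum is below $3m\theta$. ∎

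Second, a heavy feature alone lifts a set above $\theta$. We can therefore drop the other features of that set and spend the freed budget on heavy features.

**Proposition 5 (Redistribution of the budget).** *In either scenario, let $h\ge1$ and let $\mathbb M$ be a solution with $Q_{\min}(\mathbb M)=\theta$. There are a draft $\mathbb G$ of cost at most $\sigma$ and integers $e\ge r+1$ and $\Delta\in\{e,e+1\}$ such that:*

1. *Each $G_l$ either consists of one heavy feature, or equals $M_l$ and contains no heavy feature.*
2. *In $\mathbb G$, feature 1 has degree $\Delta$, and each heavy feature has degree at least $e$.*
3. *$\sigma\le m\,c(\Delta)/\Delta+\Delta$.*

*Proof.* Let $S_0$ be the set of indices $l$ for which $M_l$ contains a heavy feature. For $S\supseteq S_0$, define a draft $\mathbb G(S)$ as follows. The indices in $S$ receive $\{1\},\dots,\{h\},\{1\},\dots$ in turn, and each other index $l$ keeps $M_l$.

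The draft $\mathbb G(S_0)$ costs at most $\sigma$. Indeed, reducing each $M_l$ with $l\in S_0$ to one heavy feature only lowers degrees. Equalizing the heavy degrees afterward does not raise the cost, by convexity.

Choose a largest $S$ for which $\mathbb G=\mathbb G(S)$ has cost $c_0\le\sigma$. Then $|S|<m$, since otherwise Proposition 2 would give $Q^*_{\min}>\theta$. Put $e=\lfloor|S|/h\rfloor$ and $\Delta=\lceil|S|/h\rceil$. Properties 1 and 2 hold by construction.

Let $d_j$ denote the degrees in $\mathbb G$, and take any $l\notin S$. By Equation 1, adding $l$ to $S$ would raise the cost of the heavy features by $(e-r)^+$. It would lower the cost of the light features by
$$x_l=\sum_{j\in M_l}(d_j-r-1)^+.$$
As $S$ is largest and all costs are integers,
$$x_l+(\sigma-c_0)\le(e-r)^+-1 .$$
Both terms on the left are non-negative. Thus, $e\ge r+1$, $\sigma-c_0\le\Delta$, and $x_l\le\Delta-r-1$. The last inequality also shows that every light feature has degree at most $\Delta$.

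Now charge the cost of each used feature equally to the sets containing it. Feature $j$ charges each such set
$$\frac{c(d_j)}{d_j}=(d_j-r-1)^+\,\frac{d_j-r}{2d_j}\le(d_j-r-1)^+\,\frac{\Delta-r}{2\Delta}.$$
Hence, each set, whether its index is in $S$ or not, pays at most $(\Delta-r-1)(\Delta-r)/(2\Delta)=c(\Delta)/\Delta$. It follows that $c_0\le m\,c(\Delta)/\Delta$, which gives Property 3. ∎

**Proposition 6 (Upper bound on the price).** *In Scenario A, every feasible instance satisfies*
$$P_1\le\sqrt{12m/125}+6 .$$
*In Scenario B with fixed $\beta\in(0,1)$, every feasible instance satisfies*
$$P_\beta\le\sqrt{4m/(27r)}+7 .$$

*Proof.* Let $\mathbb M$ be a solution with minimum quality $\theta$. If $h=0$, Proposition 4 gives $Q^*_{\rm sum}\le4m\theta\le4\,Q_{\rm sum}(\mathbb M)$, and we are done.

Otherwise, take $\mathbb G$, $e$, and $\Delta$ from Proposition 5, and let $V=Q_{\rm sum}(\mathbb G)$. Then $Q_{\min}(\mathbb G)\ge\theta$, so $V\ge m\theta$. Further, $V\ge\Delta q_1+e\sum_{j=2}^hq_j$. As $e\ge r+1$ and $e\ge\Delta/2$, we obtain
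$$(r+1)\sum_{j\le h}q_j\le V,\qquad \Big(\sum_{j\le h}q_j^2\Big)^{1/2}\le q_1+\frac12\sum_{j=2}^hq_j\le\frac V\Delta. \tag{4}$$
The bound on the square root uses $q_j^2\le q_1q_j$.

Let $D_j$ be the degrees of a sum-optimal solution. They satisfy $D_j\le r+1+\sqrt{2c(D_j)}$ and $\sum_jc(D_j)\le\sigma$. Proposition 4, the Cauchy–Schwarz inequality, and Equation 4 yield
$$Q^*_{\rm sum}\le4m\theta+\sum_{j\le h}D_jq_j\le\Big(5+\frac{\sqrt{2\sigma}}\Delta\Big)V .$$
By Property 3 of Proposition 5 and $\Delta\ge2$,
$$Q^*_{\rm sum}\le\big(\sqrt{\kappa m}+6\big)V,\qquad\text{where}\quad\kappa=\frac{(\Delta-r)(\Delta-r-1)}{\Delta^3}. \tag{5}$$

For $r=1$, the expression $\kappa$ increases for $2\le\Delta\le3+\sqrt3$ and decreases afterward. Comparing $\Delta=4$ and $\Delta=5$ shows $\kappa\le12/125$. In Scenario A, Proposition 2 provides a solution that dominates $\mathbb G$. This proves the first claim.

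In general, $\kappa\le(\Delta-r)^2/\Delta^3\le4/(27r)$, where the second inequality is tight at $\Delta=3r$. In Scenario B with fixed $\varepsilon\in(0,1)$, there is a solution $\mathbb F$ with $Q(F_l)\ge(1-\varepsilon)Q(G_l)$ for all $l$ (cf. Appendix A.3). Choosing $\varepsilon=\min\{1-\beta,\ 1/(\sqrt{4m/(27r)}+7)\}$ and applying Equation 5 proves the second claim. ∎

### 3.5 Datasets with Many Features

The approximation guarantees of [1] assume
$$n\ge k+a\lceil\tau k\rceil=k+a(k-t). \tag{6}$$
Under this condition, drafts can be completed without any budget. This section does not assume either scenario.

**Proposition 7 (Completion with many features).** *If Equation 6 holds, every draft is dominated by a solution that uses only the best $k+a(k-t)$ features.*

*Proof.* Append dummy features $n+1,n+2,\dots$ of quality 0. Over this longer list, some solution dominates the draft. Among all such solutions, choose one that minimizes $\sum_l\sum_{j\in F_l}j$.

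Join two indices if their sets share exactly $t$ features. Consider a connected component, and let $U$ be the union of its sets. Suppose that $j\in U$ and $i\notin U$ for some $i<j$. Replace $j$ by $i$ in all sets of the component. Overlaps inside the component stay the same. Overlaps with other components were below $t$ and grow by at most one. No quality decreases, which contradicts minimality.

Hence, $U=\{1,\dots,|U|\}$. Adding the component's sets along a spanning tree shows $|U|\le k+a(k-t)$. ∎

In particular, the pre-selection of $(a+1)k$ features in Appendix A.4 of [1] can be reduced to $k+a\lceil\tau k\rceil$ features.

**Proposition 8 (Price with many features).** *Assume Equation 6. If $t=0$, then $P_1=1$. If $t\ge1$, then $Q^*_{\min}\ge Q^*_{\rm sum}/(2a+1)$, and hence $P_1\le(2a+1)/(a+1)<2$.*

*Proof.* For $t=0$, Proposition 7 gives a min-optimal solution that uses exactly the best $mk$ features. This solution is also sum-optimal.

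For $t\ge1$, let $\mathbb F$ be sum-optimal and put $w=Q^*_{\rm sum}/(2m-1)$. Lay out the positive-quality features of $F_l$ as consecutive intervals of lengths $q_j$, starting at 0. For $1\le i\le\lfloor Q(F_l)/w\rfloor$, form a piece from the features whose intervals meet the open window $((i-1)w,iw)$. Each piece has quality at least $w$.

A feature shared by pieces $i<i'$ of the same set has the point $iw$ in the interior of its interval. Thus, these pieces share at most one feature. Pieces of different sets share at most $t$ features. The number of pieces is
$$\sum_l\lfloor Q(F_l)/w\rfloor>(2m-1)-m=m-1 .$$
Hence, some $m$ pieces form a draft, and Proposition 7 gives $Q^*_{\min}\ge w$. A min-optimal solution therefore has a sum of at least $mw$. ∎

**Necessity of the condition.** For $t=1$ and $k\ge a\geq 4$, the instances of Proposition 3 have $n\ge mk-\binom m2$. Fix $a$ and $\delta>0$, and let $k$ grow with $\tau=1-1/k$. Eventually, these instances satisfy $n\ge(1-\delta)(k+a\lceil\tau k\rceil)$. Thus, weakening Equation 6 by any constant factor raises the worst-case price from below 2 to $\Omega(\sqrt a)$.

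### 3.6 Summary

The following table collects our bounds on the worst-case price, with $m=a+1$.

| Setting | Share $\beta$ of $Q^*_{\min}$ | Lower bound | Upper bound |
|---|---|---|---|
| $1\le t\le k/a$ | any in $(0,1]$ | $\sqrt{12m/125}-1$ | $\sqrt{12m/125}+6$ |
| $2/a\le\tau<1$, large $k$, $r=\lceil(1-\tau)a\rceil$ | fixed in $(0,1)$ | $\sqrt{m/(12r)}-1$ | $\sqrt{4m/(27r)}+7$ |
| All instances with $n\ge k+a\lceil\tau k\rceil$ | $1$ | $36/35$ (Example 1) | $2$ |

In the second row, the leading terms differ by a factor of $4/3$, and $m/r=\Theta(\min\{a,1/(1-\tau)\})$. In the first row, the bounds do not depend on $\beta$. In the worst case, merely avoiding a set of quality zero is thus as expensive as optimizing the minimum exactly, up to an additive constant.

**Limitations.** The bounds describe worst cases and are informative only if $m/r$ is large. They do not predict a large loss for the few alternatives used in the experiments of [1]. Our upper bounds are existence statements, and we do not quantify the required $k$ in Scenario B. For parameters outside the table, we do not determine the price.

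## 4 Related Work

In this section, we relate our results to three areas and credit the techniques we borrow.

**Alternative and diverse solutions.** The problem, both objectives, and the open question are due to Bach [1]. Under Equation 6, his heuristics reach a fraction $t/k$ of both optima in polynomial time. Proposition 8 shows that a solution with the full optimal minimum and more than half the optimal sum exists there, however small $t/k$ is. Fomin et al. [6] and Goswami et al. [7] study matroid bases that are pairwise far apart. They focus on computing such bases. To our knowledge, no earlier work shows that the two objectives can lack a joint optimum under univariate qualities.

**Price of fairness.** Bertsimas et al. [3] and Caragiannis et al. [4] introduced this measure. For indivisible goods, Bei et al. [2] show that maximizing the minimum utility has a price linear in the number of agents. They also obtain square-root bounds for other fairness notions. In their model, identical additive valuations give all allocations the same sum, so these lower bounds do not transfer to our setting. Nicosia et al. [11] study the price of fairness under a shared knapsack capacity.

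**Codes, designs, and scheduling.** Solutions are constant-weight codes, and Proposition 1 is the classical count of Johnson [9]. Appendix A.1 turns a signed design into an actual one by adding copies of all blocks. This idea goes back to the work on integral designs [8, 13]. The replacement step in Proposition 7 resembles shifting [5], and the cutting step in Proposition 8 adapts McNaughton's wrap-around rule [10].

## 5 Conclusions and Future Work

### 5.1 Conclusions

Sum-aggregation and min-aggregation can conflict by an unbounded factor, even for univariate qualities with three values. No search method and no weighted combination of the objectives can avoid this conflict. For $1\le t\le k/a$, the worst-case price is $\sqrt{12a/125}+O(1)$. For $2/a\le\tau<1$, large sets, and fixed $\beta\in(0,1)$, it is of order $\sqrt{\min\{a,1/(1-\tau)\}}$. With at least $k+a\lceil\tau k\rceil$ features, it stays below 2.

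### 5.2 Future Work

**Remaining parameters.** Some min-optimal solution uses all of the best $k$ features, because an unused feature can replace a worse one everywhere. Hence, $P_1\le a+1$ always holds. We leave open whether $P_1=O(\sqrt a)$ for all $k$ and $\tau$.

**Many features.** Under Equation 6, the supremum of $P_1$ lies between $36/35$ and 2. Its exact value is open.

## A Appendix

In this section, we complete the proofs for Scenario B. We write $\gamma=1-\tau$, so $r-1<\gamma a\le r$ and $t=\gamma k+O(1)$. We call $\tau$ *critical* if $\gamma a=r$. Terms $O(1)$ may depend on $a$, $\tau$, $\varepsilon$, and $C$, but not on $k$, $n$, or $q$.

### A.1 Proof of Proposition 2 in Scenario B

We prove a more general statement, which we use again in Appendix A.3.

**Proposition 9 (Extension of prescribed blocks).** *Consider Scenario B with constants $\varepsilon\in(0,1]$ and $C$. Suppose that blocks are prescribed for some features such that:*

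1. *Up to an additive error of $C$, each index lies in $(1-\varepsilon)k$ prescribed blocks and each pair of indices lies in $(1-\varepsilon)t$.*
2. *Each prescribed block has size at least $r$, and at least $r+1$ if $\tau$ is critical.*
3. *The prescribed blocks have total cost at most $\sigma$.*

*Then the blocks of the other features can be chosen so that a solution results.*

*Proof.* Let there be $n_0$ prescribed blocks, with total cost $c_0$. Write
$$\sigma-c_0=z\binom{r+1}2+u$$
with integers $z\ge0$ and $0\le u<\binom{r+1}2$. We will leave $z$ features and $u$ units of overlap unused. Take the first $u$ edges of the sequence $\{0,1\},\{2,3\},\dots$, read modulo $m$. They form a multigraph on the indices whose degrees $u_l$ differ by at most one.

Let $k_l$ be $k$ minus the number of prescribed blocks containing $l$. Let $t_{ll'}$ be $t$ minus the number of prescribed blocks and multigraph edges containing $\{l,l'\}$. Then $k_l=\varepsilon k+O(1)$ and $t_{ll'}=\varepsilon\gamma k+O(1)$. Put $n'=n-n_0-z$. Since $c=\phi$ on the prescribed block sizes,
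$$\sum_{l<l'}t_{ll'}-r\sum_lk_l+\binom{r+1}2n'=0. \tag{7}$$
It suffices to find $n'$ blocks that contain each index $l$ exactly $k_l$ times and each pair $\{l,l'\}$ exactly $t_{ll'}$ times. We use blocks of sizes $r$ and $r+1$.

*Blocks of size $r$.* Define the integers
$$y_l=rk_l-\sum_{l'\ne l}t_{ll'}=\varepsilon(r-\gamma a)k+O(1),\qquad b=(r+1)n'-\sum_lk_l .$$
Equation 7 gives $\sum_ly_l=rb$. We construct $b$ blocks of size $r$ that contain each index $l$ exactly $y_l$ times and cover all pairs equally often, up to $O(1)$.

We use the following dealing procedure. Suppose that non-negative integer demands sum to $rb'$ and that none exceeds $b'$. List each index consecutively as often as demanded, and deal the list cyclically into $b'$ piles. Each pile then consists of $r$ distinct indices.

If $\tau$ is not critical, the $y_l$ tend to infinity and differ by at most a constant $\delta$. Take equally many copies of all $r$-element blocks, as many as possible while all remaining demands are at least $r\delta$. The remaining demands are $O(1)$, and their sum is divisible by $r$. If $y$ is the smallest of them, $r$ times the largest is at most $r(y+\delta)\le(r+1)y$, which is at most their sum. Thus, dealing meets them with $O(1)$ further blocks.

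If $\tau$ is critical, then $y_l=O(1)$ and
$$y_l=(rk-at)+\sum_{\text{prescribed }B\ni l}(|B|-r-1)+u_l .$$
All terms are non-negative. Each term other than $u_l$ occurs for at least $r$ indices, so $y_l-u_l\le\frac1r\sum_{l'}(y_{l'}-u_{l'})$. Also, $u_l<1+\frac1r\sum_{l'}u_{l'}$. Adding both inequalities gives $y_l<b+1$, i.e., $y_l\le b$. Thus, dealing yields all $b=O(1)$ blocks.

*Blocks of size $r+1$.* Subtract the pairs covered by the blocks of size $r$ from $t_{ll'}$, and call the result $t'_{ll'}$. Then
$$\sum_{l'\ne l}t'_{ll'}=r(k_l-y_l),\qquad\sum_{l<l'}t'_{ll'}=\binom{r+1}2(n'-b). \tag{8}$$
Hence, $t'$ satisfies the divisibility conditions of Section 2.2 for $p=r+1\le m-2$. Its values differ by $O(1)$. They tend to infinity because $k_l-y_l=\varepsilon(1-r+\gamma a)k+O(1)$ and $\gamma a>r-1$.

We can therefore write $t'$ as the contribution of $w$ copies of all $(r+1)$-element blocks plus an error weighting with entries $O(1)$, where $w\to\infty$ as $k\to\infty$. The error also satisfies the divisibility conditions, so it is an integer combination of $(r+1)$-element blocks. There are finitely many possible errors, so the coefficients can be chosen to be $O(1)$. For large $k$, adding $w$ makes all coefficients non-negative.

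By Equation 8, we obtain $n'-b$ blocks, and index $l$ lies in $k_l-y_l$ of them. Together with the $b$ blocks of size $r$, they are the required $n'$ blocks. ∎

To obtain Proposition 2, take a draft of cost at most $\sigma$ that uses at most $C$ features. Enlarge each of their blocks to size $r+1$ if it is smaller. This keeps the cost and lowers no quality. Now apply Proposition 9 with $\varepsilon=1$. ∎

### A.2 Proof of Proposition 4 in Scenario B

*Groups.* Let $x_B$ count the features with block $B$. With slack variables $s_{ll'}$, a solution satisfies
$$\sum_{B\ni l}x_B=k\quad\text{for all }l,\qquad\sum_{B\supseteq\{l,l'\}}x_B+s_{ll'}=t\quad\text{for all }l<l' .$$
Treat $k$ and $t$ as variables, too. This system is homogeneous and depends only on $m$.

By Gordan's lemma, there is a constant $R=R(m)$ such that the features of any solution split into groups of at most $R$ features with the following property. In group $i$, each index lies in exactly $k_i$ blocks and each pair in at most $t_i$, where $\sum_ik_i=k$ and $\sum_it_i\le t$. Permuting the indices separately in each group therefore yields another solution.

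Put $g=4m^2R$. For large $k$, we have $g\le t\le k$. Call the best $g$ features used by the solution its *head* and the other used features its *tail*. We cap all qualities at $\theta$ and bound both contributions by $2m\theta$.

*Head.* Let $H$ be the head's contribution to the capped sum. List the head features by decreasing quality, repeating feature $j$ exactly $d_j$ times. Deal this list cyclically to the $m$ indices. Since $d_j\le m$, no index receives a feature twice. The result is a draft on $g$ features with cost at most $\sigma$.

Any two of its sets differ by at most $\theta$ in capped quality, so each has quality at least $H/m-\theta$. Proposition 2 implies $H/m-\theta\le\theta$, i.e., $H\le2m\theta$. Consequently, each tail feature has capped quality at most $H/g\le\theta/(2mR)$.

*Tail.* Let $m\mu$ be the tail's contribution, and suppose that $\mu>2\theta$. In the original solution, apply an independent, uniformly random permutation of the indices to each group. Let $X_l$ be the capped tail quality that index $l$ receives.

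The variable $X_l$ has mean $\mu$ and is a sum of independent terms in $[0,\theta/(2m)]$. Its variance is thus at most $\mu\theta/(2m)$. By Chebyshev's inequality,
$$\Pr[X_l\le\theta]\le\frac{\mu\theta/(2m)}{(\mu/2)^2}=\frac{2\theta}{m\mu}<\frac1m .$$
By the union bound, some outcome gives every set a quality above $\theta$. This contradicts $Q^*_{\min}=\theta$, so $m\mu\le2m\theta$. ∎

### A.3 Last Step in the Proof of Proposition 6

Let $\mathbb M$ and $\mathbb G$ be as in Proposition 5, and fix $\varepsilon\in(0,1)$. We construct a solution $\mathbb F$ with $Q(F_l)\ge(1-\varepsilon)Q(G_l)$ for all $l$.

Proposition 5 implies $h\le m$, $\Delta\le m$, and $\sigma=O(1)$. By Proposition 1, all overlaps in $\mathbb M$ equal $t-O(1)$, and all but $O(1)$ features have degree $r$ or $r+1$ in $\mathbb M$. If $\tau$ is critical, the degrees in $\mathbb M$ also satisfy
$$\sum_jd_j(r+1-d_j)=rmk-2\sum_{l<l'}|M_l\cap M_{l'}|=m(rk-at)+O(1)=O(1).$$
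In that case, only $O(1)$ features have degree $r$.

Call a feature *regular* if it is light and its degree in $\mathbb M$ is $r+1$, or is $r$ with $\tau$ not critical. All but $O(1)$ features are regular. Give each regular feature its block from $\mathbb M$. Give each other feature its block from $\mathbb G$, enlarged to size $r+1$ if it is smaller.

These blocks contain the corresponding blocks of $\mathbb G$. They cost at most $\sigma$, since regular features cost nothing. They satisfy Condition 2 of Proposition 9. As they differ from $\mathbb M$ in only $O(1)$ features, each index lies in $k+O(1)$ of them and each pair in $t+O(1)$.

For each possible block $B$, let $x_B$ features carry it, and release the $\lfloor\varepsilon x_B\rfloor$ worst of them. Each index keeps at least a fraction $1-\varepsilon$ of its quality. There are only $2^m$ possible blocks, so the remaining blocks satisfy Condition 1 of Proposition 9 for a suitable constant $C$. Conditions 2 and 3 still hold. Proposition 9 extends the remaining blocks to the desired solution. ∎
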